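# The Sharp User-Independent Convergence Exponent of Single-Period Adaptive Pricing with Linear Generation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pricing steers energy users to the social optimum without access to their disutilities. Li, Wei, Motoki, Jiang and Zhang established asymptotic stability of a continuous-time price update for the nonsmooth system cost of a DC optimal power flow (DCOPF) problem. We determine how far this guarantee can be strengthened while the disutilities remain unknown. Consider $n$ users with strictly convex disutilities, one time period, and a DCOPF with linear costs whose value is finite for every demand. For every $\gamma<1/n$, we prove that the price error is $O(e^{-\gamma t})$ with a constant independent of the disutilities. For every $\gamma>1/n$ and $n\ge2$, we construct a network with $n+2$ buses on which no such bound holds. If a disutility may couple two periods, there is no user-independent rate at all, even for one user on one bus.

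## I. INTRODUCTION

An operator who coordinates flexible demand through prices needs to know when those prices have settled. Prices determine payments and signal congestion, so their accuracy matters even when welfare is nearly optimal. The operator knows the network but not the preferences of the users. A settling time is therefore most useful if it holds for all preferences.

Building on the adaptive incentives of [2], [3], Li et al. [1] let the broadcast price relax toward a generalized gradient of the DCOPF cost. They show that the unique equilibrium is socially optimal and asymptotically stable. They give no rate, and they leave the multi-period case open.

Under the duality of [4], their update is a continuous-time generalized conditional gradient method. Such flows, like the related best-response dynamics, reduce an objective or duality gap at rate $e^{-t}$ under unit gain [5]–[8]. For discrete iterations on polytopes, fast rates are known under curvature and error bounds [9]. Matching last-iterate bounds, uniform in the starting point and in tie-breaking, appear in [10].

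However, converting a gap into a price error requires information about the private disutilities. For general convex objectives, conditional gradient iterates need not even converge [11]. To our knowledge, no earlier result gives a rate for this flow that is uniform over the disutilities.

This paper shows that such a rate exists and identifies its worst-case exponent. The contributions are as follows.

1. For $n\ge2$, we construct meshed networks on which the price error decays with an exponent arbitrarily close to $1/n$, over arbitrarily long horizons (Theorem 1).
2. For one period and any everywhere-finite DCOPF cost with linear generation costs, we prove that every exponent below $1/n$ holds uniformly over the disutilities (Theorem 2). No curvature bound or nondegeneracy condition is needed.
3. We show that uniformity fails once a disutility couples two periods (Theorem 3).

Thus, in the single-period setting, prices from a bounded initial range reach accuracy $\varepsilon$ by time $(n+o(1))\log(1/\varepsilon)$ for all users. The factor $n$ is the smallest that works on every network.

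Our proof uses Hoffman's bound [12] and the sign-conformal decompositions behind the proximity theorems of [13], [14]. A related weight-independent bound for projections is in [15]. Measuring progress by the width of the remaining trajectory is an idea from the study of steepest descent curves [16].

## II. PROBLEM FORMULATION

### A. Planner's Optimization Problem

User $i\in\mathcal N=\{1,\dots,n\}$ has demand $x_i\in\mathbb R$ and disutility $f_i(x_i)$. The planner minimizes $\sum_i f_i(x_i)+J(x)$, where $J$ is the system cost. We write $\|\cdot\|$ for the maximum norm.

**Assumption 1 (Costs).**

- Each $f_i$ is strictly convex and continuously differentiable, and $f_i'$ maps $\mathbb R$ onto $\mathbb R$.
- $J$ is the value of a DCOPF with linear generation costs and is finite on $\mathbb R^n$. By linear programming duality,
$$J(x)=\max_{j\in\mathcal M}\,(a_j^Tx+\beta_j),\qquad |\mathcal M|=m<\infty. \tag{1}$$

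Surjectivity of $f_i'$ and finiteness of $J$ are also used in [1]. The slopes $a_j$ are vectors of locational marginal prices. The planner's objective is strictly convex and coercive, so it has a unique minimizer $x^\star$.

### B. User's Optimization Problem and Price Update

At price $p_i$, user $i$ minimizes $f_i(x_i)+p_ix_i$. The response $x_i^*(p_i)=(f_i')^{-1}(-p_i)$ is continuous and strictly decreasing. The update of [1] is
$$\dot p\in\partial J(x^*(p))-p. \tag{2}$$
Its unique equilibrium is given by $p_i^\star=-f_i'(x_i^\star)$.

A solution is a locally absolutely continuous curve that satisfies (2) almost everywhere. Solutions exist by [1, Lemma 3], whose proof needs only continuity of $x^*$. They are defined for all $t\ge0$, since
$$p(t)\in e^{-t}p(0)+(1-e^{-t})\,\mathrm{co}\{a_j\}. \tag{3}$$

**Remark 1 (Choice of error measure).** Demands admit no user-independent rate. Even for linear $J$, where $p(t)-p^\star$ decays exactly like $e^{-t}$, a steep demand curve keeps $x^*(p(t))$ away from $x^\star$ for as long as desired.

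## III. SLOW PRICE ADAPTATION ON MESHED NETWORKS

We first check that our examples will not depend on how a subgradient is selected in (2).

**Lemma 1 (Uniqueness of solutions).** *Let $J$ be finite and convex, and let $x^*(p)=(\nabla f)^{-1}(-p)$ for a smooth, strongly convex $f$. Then (2) has at most one solution from each initial price.*

*Proof.* Let $p,\tilde p$ be solutions with demands $x,\tilde x$. Then $p-\tilde p=A(\tilde x-x)$, where $A(t)$ is the average of $\nabla^2f$ over the segment $[x,\tilde x]$. On bounded time intervals, $A$ is Lipschitz and uniformly positive definite. For $N=(p-\tilde p)^TA^{-1}(p-\tilde p)$ and some constant $C$,
$$\dot N\le CN+2(\tilde x-x)^T(\dot p-\dot{\tilde p})\le CN,$$
by monotonicity of $\partial J$. Grönwall's inequality gives $N\equiv0$. ∎

In the construction, spare line capacity passes from one user to the next. Each user's price relaxes at nearly full speed during that user's turn, and congestion keeps it almost constant otherwise.

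**Theorem 1 (Lower bound).** *Let $n\ge2$ and $1/n<\gamma<1$. There is a DC network with $n$ users and $n+2$ buses that has the following property. For every $T>0$, there are smooth, strongly convex disutilities such that Assumption 1 holds, $p^\star=\mathbf 1$, no line is congested at equilibrium, and the unique solution of (2) from $p(0)=\frac32\mathbf 1$ satisfies*
$$p_i(t)-p_i^\star\ge\tfrac12e^{-\gamma(t+1)}\qquad(i\in\mathcal N,\ 0\le t\le T).$$

*Proof.* **Network.** Join every user bus to two further buses, $\mathsf G$ and $\mathsf P$, by lines of susceptance 1. Join $\mathsf G$ to $\mathsf P$ by a line of susceptance $g\ge n$, chosen below. The lines from $\mathsf P$ to the users have capacity 1, and the others are unconstrained. Bus $\mathsf G$ has a generator of marginal cost 1. Every user bus has a backup generator of marginal cost 2 and free disposal.

Let $\varphi_i$ be the flow from $\mathsf P$ to $i$. The angle drop from $\mathsf G$ to $\mathsf P$ is $g^{-1}\sum_l\varphi_l$, so the net withdrawal at $i$ is $w_i=2\varphi_i+g^{-1}\sum_l\varphi_l$. Equivalently, $\varphi=Hw/2$, where
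$$H=I-h\mathbf 1\mathbf 1^T,\qquad h=\frac1{2g+n},\qquad H^{-1}=I+\frac{\mathbf 1\mathbf 1^T}{2g}.$$
With backup generation $\xi$, the system cost is
$$J(x)=\min\{\mathbf 1^T(w+2\xi):\ x\le w+\xi,\ \xi\ge0,\ \mathbf 1^Tw\ge0,\ \|Hw\|\le2\},$$
which is finite everywhere.

Put $\bar x=2H^{-1}\mathbf 1$. We claim that
$$s,\nu\in[0,1]^n,\ \ \nu^Ts=0\quad\Longrightarrow\quad \mathbf 1+H\nu\in\partial J(\bar x-H^{-1}s). \tag{4}$$
Indeed, $v=\mathbf 1+H\nu$ lies in $[0,2]^n$. Hence every dispatch that is feasible for $x$ satisfies
$$v^Tx\le\mathbf 1^T(w+2\xi)+\nu^THw,$$
and so $J(x)\ge v^Tx-2\nu^T\mathbf 1$ for all $x$. At $x=\bar x-H^{-1}s$, the dispatch $w=x$, $\xi=0$ is feasible and attains equality. This proves (4).

**Prices.** Since $1/n<\gamma<1$, there are smooth 1-periodic functions $k_i:\mathbb R\to(0,1]$ of mean $\gamma$ with $k_i=1$ on a neighborhood of $[\frac{i-1}n,\frac in]$. Choose $g$ so large that $e\,nh<\min_{i,t}k_i(t)$. Define
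$$u_i(t)=\frac{\exp(-\int_0^tk_i)}{2(1-nh)},\qquad \nu_i=(1-k_i)u_i,\qquad p=\mathbf 1+Hu.$$
Then $p(0)=\frac32\mathbf 1$, $\nu\in[0,1]^n$, and $\dot p+p=\mathbf 1+H\nu$. The $k_i$ have equal means, so $u_l\le e\,u_i$ for all $i,l$. Therefore
$$\dot p_i=-k_iu_i+h\sum_lk_lu_l<0.$$
Also $u(t+1)=e^{-\gamma}u(t)$, which gives $p_i(t)-1\ge\frac12e^{-\gamma\lceil t\rceil}$.

**Demands.** Take a smooth 1-periodic partition of unity $(\pi_i)$ with $\pi_i(1-k_i)=0$. Choose $\Lambda>2g\max_{i,t}|\dot\pi_i(t)|$, and set $s=e^{-\Lambda t}\pi$ and $x=\bar x-H^{-1}s$. Then
$$x_i(t)=\bar x_i-e^{-\Lambda t}\Big(\pi_i(t)+\frac1{2g}\Big),\qquad \dot x_i>0.$$
Since $\nu^Ts=0$, (4) gives $\dot p+p\in\partial J(x)$.

**Disutilities.** The curve $(p_i(t),x_i(t))$, $0\le t\le T$, is the graph of a smooth function with negative derivative. Fix $\theta\in(0,1)$ with $\theta<\min_i(\bar x_i-x_i(T))$. Extend this function to a smooth $X_i:\mathbb R\to\mathbb R$ that has negative derivative, is affine near $\pm\infty$, and satisfies $X_i(1)=\bar x_i-\theta$.

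Define $f_i$ by $f_i'=-X_i^{-1}$. It is smooth and strongly convex, and $x_i^*=X_i$. Thus $p$ solves (2) on $[0,T]$, uniquely by Lemma 1. Finally, (4) with $\nu=0$ and $s=\theta H\mathbf 1>0$ shows that $p^\star=\mathbf 1$, with every flow strictly within its limit. ∎

**Remark 2 (Role of conditioning).** The network does not depend on $T$, but the disutilities do. If all $f_i''$ lie in $[c_1,c_2]$ with $c_1>0$, the standard gap argument gives $\|p(t)-p^\star\|_2\le\sqrt{c_2/c_1}\,e^{-t/2}\|p(0)-p^\star\|_2$. For $\gamma<1/2$, a slow phase of length $T$ therefore requires a curvature ratio exponential in $T$. Theorem 1 limits what can be promised when this ratio is unknown.

## IV. UNIFORM NONSMOOTH STABILITY ANALYSIS

We now show that the slowdown in Theorem 1 is the worst possible. We state the result first and then develop the lemmas it needs.

**Theorem 2 (User-independent rate).** *Let $0<\gamma<1/n$. There is a constant $K$, depending only on $\gamma$ and the slopes $(a_j)$, such that under Assumption 1 every solution of (2) satisfies*
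$$\|p(t)-p^\star\|\le K(1+\|p(0)\|)\,e^{-\gamma t}\qquad(t\ge0).$$

The idea is that the product of the widths of the users' remaining price ranges shrinks at rate one. The obstacle is that a user whose price has almost settled can dominate the usual Lyapunov functions. We remove such users by a projection and bound the error this causes.

In this section, $\kappa$ and the constants in $O(\cdot)$ depend only on $(a_j)$. The value of $\kappa$ may change from line to line.

### A. Centered Variables and Separated Windows

Put $q=p-p^\star$ and $y=x^\star-x^*(p)$. Then $y_i=Y_i(q_i)$, where $Y_i$ is an increasing homeomorphism of $\mathbb R$ with $Y_i(0)=0$. Define the nonnegative functions
$$E_i(\theta)=\int_0^\theta Y_i,\qquad D_i(\theta',\theta)=E_i(\theta')-E_i(\theta)-Y_i(\theta)(\theta'-\theta).$$
Let $s_j=J(x)-a_j^Tx-\beta_j\ge0$ be the slack of piece $j$ at $x=x^*(p)$, and let $b_j$ be its slack at $x^\star$. Then
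$$s_j-s_l=b_j-b_l+(a_j-a_l)^Ty. \tag{5}$$

Choose measurable probability vectors $\lambda(t)$ with $\dot p+p=\sum_j\lambda_ja_j$ and $\lambda_js_j=0$. Choose a probability vector $\lambda^\star$ with $p^\star=\sum_j\lambda_j^\star a_j$ and $\lambda_j^\star b_j=0$. Let $\dot\mu=\lambda-\mu$ and $\mu(0)=\lambda^\star$. Then $\mu(t)$ is a probability vector, and
$$q=\sum_j(\mu_j-\lambda_j^\star)a_j+r,\qquad r(t)=e^{-t}q(0). \tag{6}$$
We add a formal time $t=\infty$ at which $q=r=0$ and $\mu=\lambda^\star$. No convergence is presumed.

Regard $\mathcal N$ and $\mathcal M$ as disjoint. For $i\in\mathcal N$ and $j\in\mathcal M$, set
$$\rho_i(t)=\sup_{t'\in[t,\infty]}|q_i(t')|,\qquad \rho_j(t)=\sup_{t'\in[t,\infty]}\mu_j(t').$$
Let $\mathcal H=\mathcal N\cup\{j:b_j>0\}$ and $\rho=\max_{h\in\mathcal H}\rho_h$.

**Definition 1 (Separated window).** Let $0<\delta<\min\{\eta,1/m\}$. An interval $[t_0,t_1]$ is *$(\delta,\eta)$-separated* if $\|r(t_0)\|\le\delta$, $\rho(t_1)>\eta$, and every $h\in\mathcal N\cup\mathcal M$ is either

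- *small*, meaning $\rho_h(t_0)\le\delta$, or
- *large*, meaning $\rho_h(t_1)>\eta$.

We write $\epsilon=\delta/\eta$ and $L=t_1-t_0$.

### B. A Reduced Lyapunov Function

Hoffman's bound [12] states that the distance from a point to a nonempty polyhedron $\{z:Az\le c\}$ is at most a constant, depending only on $A$, times the largest constraint violation. We also need the following lemma. Part (a) is a standard proximity argument in the manner of [13], [14].

**Lemma 2 (Sensitivity of separable minimizers).** *Let $Z=\{z:Az\le c\}$ be nonempty. Let $\Phi(z)=\sum_i\Phi_i(z_i)$ be strictly convex, continuously differentiable and coercive, with unconstrained minimizer $y$. Let $P(w)$ minimize $\Phi$ over $Z+w$. There is $\kappa_0$, depending only on $A$, such that:*

*(a) $\|P(w)-P(0)\|\le\kappa_0\|w\|$.*

*(b) If $\xi>\kappa_0\|y-P(0)\|$, then $P_i(-\xi\mathbf e_i)\le y_i\le P_i(\xi\mathbf e_i)$ for every coordinate vector $\mathbf e_i$.*

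*Proof.* Say that $g$ *conforms* to $g'$ if every nonzero entry of $g$ has the strict sign of the corresponding entry of $g'$. Only finitely many polyhedral cones, determined by $A$, occur below. Fix a finite set of nonzero generators for each, scaled so that all nonzero entries have modulus at least 1.

(a) Let $\Delta=P(w)-w-P(0)$. Consider the cone of vectors $g$ for which $(g,Ag)$ conforms to $(\Delta,A\Delta)$. Write $\Delta=\sum_l\theta_lg^l$ in its generators, with $\theta_l\ge0$.

Suppose that $\theta_l>\|w\|$ for some $l$, and put $g=g^l$. Conformity gives $P(0)+\theta_lg\in Z$ and $P(w)-\theta_lg\in Z+w$. By optimality,
$$g^T\big(\nabla\Phi(P(w))-\nabla\Phi(P(0))\big)\le0.$$
However, $|\Delta_i|\ge\theta_l>|w_i|$ whenever $g_i\ne0$, so $g$ conforms to $P(w)-P(0)$. Each $\Phi_i'$ is strictly increasing, so the same expression is positive. This contradiction shows that all $\theta_l\le\|w\|$, which proves (a).

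(b) Put $P=P(\xi\mathbf e_i)$ and suppose that $P_i<y_i$. The normal cone of $Z+\xi\mathbf e_i$ at $P$ is generated by a subset of the rows of $A$. Its subcone of vectors conforming to $y-P$ contains $-\nabla\Phi(P)$, and hence has a generator $g$ with $g_i\ge1$. Normality and conformity give
$$\xi\le g_i\xi\le g^T(P-P(0))\le g^T(y-P(0)).$$
This contradicts the hypothesis when $\kappa_0$ is large enough. The other inequality is symmetric. ∎

Fix a separated window, and consider times $t\ge t_0$. Let $B$ be the set of large users, $Q$ the set of small users, and $S$ the set of large pieces. Choose $j_0$ with $\lambda^\star_{j_0}\ge1/m$. Then $j_0\in S$ and $b_{j_0}=0$. With $\alpha_j=a_j-a_{j_0}$, define
$$Z=\{z\in\mathbb R^n:\ z_B=0,\quad \alpha_j^Tz=0\ (j\in S),\quad b_j+\alpha_j^Tz\ge0\ (j\notin S)\}.$$
This polyhedron contains $0$, and we also regard it as a subset of $\mathbb R^Q$. Its constraint matrix belongs to a finite family determined by $(a_j)$.

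For $i\in Q$, choose a strictly convex $C^1$ function $F_i$ with
$$F_i(0)=0,\qquad F_i'=Y_i^{-1}\ \text{on } Y_i([-\delta,\delta]),\qquad F_i'(\mathbb R)=(-2\delta,2\delta).$$
Along the trajectory, $F_i'(y_i)=q_i$ and $E_i(q_i)=q_iy_i-F_i(y_i)$. Put $F=\sum_{i\in Q}F_i$ and
$$V(w,q_Q)=\min_{z\in Z}\{F(z+w)-q_Q^Tz\}.$$
For $\|q_Q\|<2\delta$, the objective is strictly convex and coercive, locally uniformly in $(w,q_Q)$. Its minimizer $z(w)$ is therefore unique and continuous in $(w,q_Q)$. By the envelope theorem, $V$ is $C^1$, with
$$\nabla_wV=\nabla F(z(w)+w),\qquad\nabla_{q_Q}V=-z(w). \tag{7}$$
Lemma 2 applies to $\Phi(\cdot)=F(\cdot)-q_Q^T(\cdot)$, with unconstrained minimizer $y_Q$ and $P(w)=z(w)+w$.

Write $z=z(0)$, and define
$$W=\sum_{i\in Q}E_i(q_i)+V(0,q_Q)=\sum_{i\in Q}\big[F_i(z_i)-F_i(y_i)-q_i(z_i-y_i)\big]\ge0,$$
with $W=0$ if $Q$ is empty. Finally, set
$$\sigma=\sum_{j\in S}b_j\mu_j,\qquad \mathcal E=\sum_{i\in B}E_i(q_i)+\sigma,\qquad U=\mathcal E+W,$$
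$$\Gamma=\sum_{j\in S}s_j\mu_j,\qquad \zeta=\sum_{i\in B}|y_i|+\sum_{j\in S}(s_j+b_j).$$
Here $U$ is the Lyapunov function, $\Gamma$ is its approximate dissipation, and $\zeta$ controls the errors. In the next lemma, a prime on a trajectory quantity denotes its value at a second time $t'$.

**Lemma 3 (Dissipation on a separated window).** *If $\epsilon$ is small enough in terms of $(a_j)$, then on $[t_0,t_1]$*
$$0<U\le(1+\kappa\epsilon)\Gamma,\qquad \dot U\le-(1-\kappa\epsilon)\Gamma\ \text{a.e.},\qquad \|y-z\|\le\kappa\Gamma/\eta. \tag{8}$$
*Moreover, $b_j\le U(t_1)/\eta$ for $j\in S$. For $i\in B$ and $t,t'\in[t_0,t_1]$,*
$$y_iq_i\le(1+\kappa\epsilon)\Gamma,\qquad (y_i-y_i')(q_i-q_i')\le(1+\kappa\epsilon)(\Gamma+\Gamma'). \tag{9}$$

*Proof.* **Projection error.** Let $t\ge t_0$ and $d=y-z$. By (5), $y$ violates each constraint of $Z$ by at most $\zeta$. Hoffman's bound gives $z^\circ\in Z$ with $\|y-z^\circ\|\le\kappa\zeta$. Since $P(y_Q-z^\circ)=y_Q$, Lemma 2(a) and $|F_i'|<2\delta$ yield
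$$\|d\|\le\kappa\zeta,\qquad W\le\kappa\delta\zeta. \tag{10}$$

**Derivative.** Set $\tilde s_j=s_{j_0}+\alpha_j^Td=O(\zeta)$. By (5) and the definition of $Z$, we have $\tilde s_j=s_j-b_j$ for $j\in S$ and $\tilde s_j\le s_j$ for $j\notin S$. The difference $\tilde s_j-a_j^Td$ does not depend on $j$, and $\sum_j\dot\mu_j=0$. Thus (6) and (7) give
$$\dot U=d^T\dot q+\dot\sigma=\sum_{j\in S}s_j\dot\mu_j+\sum_{j\notin S}\tilde s_j\dot\mu_j-d^Tr\le-\Gamma+\kappa\delta\zeta. \tag{11}$$
The inequality uses $\dot\mu=\lambda-\mu$, $\lambda_js_j=0$, and $\mu_j\le\delta$ for $j\notin S$.

**Comparison of two times.** Let $t'\in[t_0,\infty]$. Evaluating $d^T(q-q')$ first by coordinates and then by (6), we find
$$\sum_{i\in B}y_i(q_i-q_i')=\sum_{j\in S}(s_j-b_j)(\mu_j-\mu_j')+O(\delta\zeta).$$
Equivalently,
$$\sum_{i\in B}D_i(q_i',q_i)+\sum_{j\in S}s_j\mu_j'=\Gamma-\mathcal E+\mathcal E'+O(\delta\zeta). \tag{12}$$
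Every term on the left is nonnegative. Taking $t'=\infty$, where $\mathcal E'=0$, and using (10), we get
$$U\le\Gamma+\kappa\delta\zeta. \tag{13}$$

**Absorbing the errors.** Let $M=\sup_{t\ge t_1}U(t)$. It is finite by (3), and positive because some index in $\mathcal H$ is large. For $t'\in[t_1,\infty]$, every term on the left of (12) is at most $\Gamma+M+\kappa\delta\zeta$.

For $j\in S$, choose such a $t'$ with $\mu_j'>\eta$. This bounds $\eta s_j$ and also gives $\eta b_j\le M$. For $i\in B$, choose such a $t'$ with $|q_i'|>\eta$. The identity
$$y_iq_i'=D_i(0,q_i)-D_i(q_i',q_i)+E_i(q_i')$$
then bounds $\eta|y_i|$. Summing gives $\eta\zeta\le\kappa(\Gamma+M+\delta\zeta)$. For small $\epsilon$, it follows that $\eta\zeta\le\kappa(\Gamma+M)$.

At any time $t\ge t_0$ with $U\ge M/2$, (13) now gives $M/2\le\Gamma+\kappa\epsilon(\Gamma+M)$. Hence $M\le3\Gamma$ and $\zeta\le\kappa\Gamma/\eta$. By (10), (11) and (13), the estimates (8) hold at these times.

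Consequently, $\max\{U,M/2\}$ is nonincreasing on $[t_0,\infty)$. This forces $U(t_1)=M$ and $U\ge M$ on $[t_0,t_1]$, which proves (8) and the bound on $b_j$. The first inequality in (9) follows from (12) with $t'=\infty$. The second follows by adding (12) for $(t,t')$ and for $(t',t)$. ∎

### C. Length of a Separated Window

The factor $n$ arises in the next lemma. Each large user contributes one logarithm, with coefficient tending to one as $\epsilon\to0$.

**Lemma 4 (Slow windows are short).** *Let $0<\gamma<1/n$. There are $\epsilon_0,K_0>0$, depending only on $\gamma$ and $(a_j)$, with the following property. If a $(\delta,\eta)$-separated window has $\epsilon\le\epsilon_0$ and*
$$\rho(t)\le Re^{\gamma(t_1-t)}\qquad(t_0\le t\le t_1), \tag{14}$$
*then $L\le K_0(1+\log(R/\eta))$.*

*Proof.* Note that $R>\eta$. Define the continuous nondecreasing function
$$\tau(t)=\max_{t_0\le t'\le t}\frac1{\Gamma(t')}.$$
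The measure $d\tau$ is carried by the compact set $\mathcal R=\{t\in[t_0,t_1]:\Gamma\tau=1\}$. We have $\Gamma\tau\ge1$ everywhere. Since $U$ decreases, (8) also gives $U\tau\le2$. Integration by parts over the window yields
$$(1-\kappa\epsilon)L\le-\int\tau\,dU\le2+\sum_{i\in B}\int E_i(q_i)\,d\tau+\int\sigma\,d\tau+\int W\,d\tau. \tag{15}$$
We estimate the three kinds of integral separately.

**1) Large users.** Fix $i\in B$, and let $c=1+\kappa\epsilon$ be the factor in (9). For $\theta\ne0$, let $t_\theta$ be the last time in $\mathcal R$ with $q_i/\theta\ge1$. Put $\psi(\theta)=|Y_i(\theta)|\,\tau(t_\theta)$, with $\psi(\theta)=0$ if there is no such time. By Tonelli's theorem,
$$\int E_i(q_i)\,d\tau\le\int_{\mathbb R}\psi(\theta)\,d\theta.$$

If $\psi(\theta)>u>0$, then $|y_i|>u\Gamma$ and $|q_i|\ge|\theta|$ at time $t_\theta$. The first inequality in (9) gives $|\theta|\le c/u$. If $\psi$ exceeds $u$ at two points $\theta>0>\theta'$, the second inequality, applied at $t_\theta$ and $t_{\theta'}$, gives $\theta-\theta'\le c/u$. Thus $\{\psi>u\}$ has measure at most $c/u$.

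The support of $\psi$ lies in $[-\rho(t_0),\rho(t_0)]$. Also $\psi\le\kappa/\eta$ by (8), because $z_i=0$. Therefore
$$\int E_i(q_i)\,d\tau\le\int_0^{\kappa/\eta}\min\Big\{2\rho(t_0),\frac cu\Big\}du\le c\Big(\gamma L+\log\frac R\eta\Big)+\kappa. \tag{16}$$

**2) Large pieces.** Lemma 3 gives
$$\sigma(t)\le mU(t_1)\rho(t)/\eta,\qquad U(t)\ge U(t_1)e^{(1-\kappa\epsilon)(t_1-t)}.$$
Take $\kappa\epsilon\le(1-\gamma)/2$. By (14),
$$\sigma\tau\le\frac{2\sigma}U\le2\min\Big\{1,\frac{mR}\eta e^{-(1-\gamma)(t_1-t)/2}\Big\}.$$
Since $\dot\sigma\ge-\sigma$, integration by parts gives
$$\int\sigma\,d\tau\le2+\int\sigma\tau\,dt\le2+\frac4{1-\gamma}\Big(1+\log\frac{mR}\eta\Big). \tag{17}$$

**3) Small users.** Put $\xi=\kappa_1/(\eta\tau)$. By (8), we can choose $\kappa_1$, depending only on $(a_j)$, so that Lemma 2(b) applies at every time in $\mathcal R$. Define
$$G(w)=w^T\nabla_wV(w,q_Q)-V(w,q_Q)+V(0,q_Q),$$
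$$\phi_i(\theta)=F_i(z_i)-F_i(\theta)-F_i'(\theta)(z_i-\theta).$$
Each $\phi_i$ is nonnegative and increases as $\theta$ moves away from $z_i$. Moreover, $W=\sum_{i\in Q}\phi_i(y_i)$. Substituting (7) gives
$$G(w)=\sum_{i\in Q}\phi_i(P_i(w))+\big(\nabla F(P(w))-q_Q\big)^T(z-z(w)).$$
The last term is nonnegative by optimality of $z(w)$. Lemma 2(b) therefore implies
$$W\le\sum_{i\in Q}\big[G(\xi\mathbf e_i)+G(-\xi\mathbf e_i)\big]\quad\text{on }\mathcal R. \tag{18}$$

Fix $i\in Q$ and a sign, and let $w=\pm\xi\mathbf e_i$. Set $\Psi=\tau\,[V(w,q_Q)-V(0,q_Q)]$. By (7), $|\Psi|\le2\delta\tau\xi\le\kappa\epsilon$. The chain rule for continuous functions of bounded variation gives
$$d\Psi=-G(w)\,d\tau-\tau\,(z(w)-z)^T\dot q\,dt. \tag{19}$$

The vector $z(w)-z$ has norm at most $\kappa\xi$ by Lemma 2(a), and it is orthogonal to $\alpha_j$ for $j\in S$. Since $\dot q=\sum_j\dot\mu_j\alpha_j-r$,
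$$\tau\,|(z(w)-z)^T\dot q|\le\frac\kappa\eta\Big(\delta+\sum_{j\notin S}|\dot\mu_j|\Big).$$
For $j\notin S$, the inequality $|\dot\mu_j|\le\dot\mu_j+2\mu_j$ gives $\int|\dot\mu_j|\,dt\le\delta(1+2L)$. Integrating (19) and using (18), we conclude that
$$\int W\,d\tau\le\kappa\epsilon(1+L). \tag{20}$$

Insert (16), (17) and (20) into (15). Since $|B|\le n$,
$$(1-n\gamma-\kappa\epsilon)L\le\frac\kappa{1-\gamma}\Big(1+\log\frac R\eta\Big).$$
Choosing $\epsilon_0$ so that also $\kappa\epsilon_0\le(1-n\gamma)/2$ completes the proof. ∎

It remains to show that a failure of Theorem 2 would produce a long, slow, separated window.

*Proof of Theorem 2.* Let $C_0=1+\max_j\|a_j\|$ and $t_*=\log(1+\|p(0)\|)$. By (3), $\|p(t_*)\|\le C_0$, and $\|q(t)\|\le2C_0(1+\|p(0)\|)e^{-t}$ for $t\le t_*$. It therefore suffices to treat $\|p(0)\|\le C_0$. In this case every $\rho_h$ is at most $2C_0$.

Suppose that no $K$ works. Then there are instances $k=1,2,\dots$ with the same slopes, and times $T_k$, such that $\|q^k(T_k)\|\ge ke^{-\gamma T_k}$. Necessarily $T_k\to\infty$. Pass to a subsequence on which $\mathcal H$ is fixed. The functions
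$$\ell_h^k(u)=\min\{1,-T_k^{-1}\log\rho_h^k(uT_k)\},\qquad u\in[0,1],$$
are nondecreasing and uniformly bounded. By Helly's selection theorem, we may assume that they converge pointwise to nondecreasing functions $\ell_h:[0,1]\to[0,1]$. Put
$$\ell(u)=\min\Big\{u,\ \min_{h\in\mathcal H}\ell_h(u)\Big\}.$$
Then $\ell$ is nondecreasing, $\ell(0)=0$, and $\ell(1)\le\gamma$.

Fix $\bar\gamma\in(\gamma,1/n)$. Since $\int_0^1\ell'\le\gamma$, there is $u_1\in(0,1)$ at which $\ell'(u_1)<\bar\gamma$ and every $\ell_h$ is continuous. Let $\ell_*=\ell(u_1)$. We have $\ell_*<u_1$, since otherwise $u-\ell(u)$ has a minimum at $u_1$ and $\ell'(u_1)=1$. In particular, $\ell_h(u_1)=\ell_*$ for some $h\in\mathcal H$.

Choose $u_0<u_1$ close to $u_1$, and $c>0$, such that

- $u_0>\ell_*+c$;
- $\ell_h(u_0)>\ell_*+c$ whenever $\ell_h(u_1)>\ell_*$;
- $\ell(u)\ge\ell_*-\bar\gamma(u_1-u)$ on $[u_0,u_1]$.

For fixed $\theta\in(0,c)$, set $t_0=u_0T_k$, $t_1=u_1T_k$, and
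$$\delta=e^{-(\ell_*+c)T_k},\qquad\eta=e^{-(\ell_*+\theta)T_k},\qquad R=e^{-(\ell_*-\theta)T_k}.$$
For large $k$, indices with $\ell_h(u_1)>\ell_*$ are small and all others are large. Also $\|r(t_0)\|\le\delta<1/m$. The window is thus separated, and $\delta/\eta\to0$.

Condition (14) holds with $\bar\gamma$ in place of $\gamma$ for large $k$. To see this, take a finite grid of $[u_0,u_1]$ with mesh at most $\theta/2$. At its points, $\min_{h\in\mathcal H}\ell_h^k\ge\ell-\theta/2$ for large $k$. Monotonicity then gives
$$\min_{h\in\mathcal H}\ell_h^k(u)\ge\ell_*-\theta-\bar\gamma(u_1-u)\qquad(u_0\le u\le u_1).$$

Lemma 4 now yields $(u_1-u_0)T_k\le K_0(1+2\theta T_k)$. Divide by $T_k$, let $k\to\infty$, and then let $\theta\to0$. We obtain $u_1\le u_0$, a contradiction. ∎

## V. A TWO-PERIOD ILLUSTRATION

Theorem 2 uses the fact that each demand depends on a single price. It does not extend to time-coupled disutilities.

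Consider one user on one bus over two periods. In each period there is a generator of capacity 1 and marginal cost 1, an unlimited generator of marginal cost 3, and free disposal. Thus
$$J(x)=\sum_{l=1}^2\max\{0,\ x_l,\ 3x_l-2\}.$$

**Theorem 3 (No uniform rate with time coupling).** *Let $T>0$, and let $\omega:[0,T]\to[-\frac14,\frac14]$ be smooth with $|\dot\omega|\le\frac34$. There is a smooth, strongly convex disutility on $\mathbb R^2$ for which $p^\star=(1,2)$ and*
$$p(t)=\big(1+\tfrac14e^{-t},\ 2+\omega(t)\big),\qquad0\le t\le T,$$
*is the unique solution of (2) from its initial price.*

*Proof.* Choose a smooth function $\chi$ with compact support in $(0,\infty)$ such that $|\chi|\le\frac12$ and $\chi(e^{-t}/4)=\omega(t)/\cos\omega(t)$ on $[0,T]$. For $\theta>0$, let
$$E(q)=\tfrac12q_1^2+\theta\big(\tfrac12q_2^2-\chi(q_1)\sin q_2\big).$$
Uniformly in $q$, with constants depending on $\chi$,
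$$\partial_{11}E=1+O(\theta),\qquad\partial_{12}E=O(\theta),\qquad\theta/2\le\partial_{22}E\le3\theta/2.$$
For small $\theta$, the Hessian is bounded and uniformly positive definite. Hence the convex conjugate $E^*$ is smooth and strongly convex.

Put $x^\star=(\frac12,1)$, $p^\star=(1,2)$, and $f(x)=E^*(x^\star-x)-x^Tp^\star$. The user's response is $x^*(p)=x^\star-\nabla E(p-p^\star)$. Since $\nabla E(0)=0$ and $p^\star\in\partial J(x^\star)$, the equilibrium is $p^\star$.

Along the stated path, $x_2^*=1$, and $x_1^*\in(0,1)$ when $\theta$ is small. Therefore
$$\dot p+p=(1,\ 2+\omega+\dot\omega)\in\{1\}\times[1,3]=\partial J(x^*(p)).$$
Lemma 1 gives uniqueness. ∎

With $\omega\equiv\frac14$, the system cost, initial price and equilibrium are all fixed, yet the price error equals $\frac14$ for an arbitrarily long time.

## VI. CONCLUSIONS AND OUTLOOK

For the single-period update (2) under Assumption 1, prices converge exponentially at a rate independent of the users. The worst-case exponent over networks with $n$ users is $1/n$. With time-coupled disutilities, any settling-time guarantee for this update must use information about the users.

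Three questions remain. Our argument does not decide the endpoint $\gamma=1/n$, and it gives no explicit value of $K$. The lower bound uses loop flows, so radial networks may admit a better exponent. Finally, the upper bound relies on the polyhedral form (1), and we do not know the corresponding exponent for quadratic generation costs.
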